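\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lte}{\mathcal{L}_{2e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Antagonistic Control with One Constraint:\\ A Projection Proof and the Role of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand and Teixeira state that a semi-definite program (SDP) gives the largest energy of one output of a linear system under an energy bound on another. They also state that an unstable zero of the constrained output, not shared by the weighted objective, makes this value infinite. We give a short, self-contained proof for controllable continuous-time systems, with the largest energy understood as the supremum over all finite horizons. The matrix in the SDP is a Gram matrix, obtained by one orthogonal projection. No duality theorem, dissipativity theorem, frequency-domain argument or stability assumption is used. The meaning of the horizon matters. If the bound is imposed on the whole half-line, as the theorem is literally printed, the assertion on zeros remains true, but the SDP equality fails for a stable first-order system. For that reading we derive an exact corrected SDP, and we determine the constrained outputs for which the original SDP is exact for every objective. They include all scalar and all right-invertible ones.
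\end{abstract}

\section{Introduction}
Let a continuous-time linear time-invariant (LTI) system with two outputs be given by
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad x(0)=0,\qquad y_i=C_ix+D_iu,\quad i\in\{1,2\},
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. For weights $Q_1,R_2\succeq0$, put $z_1=Q_1^{1/2}y_1$, $z_2=R_2^{1/2}y_2$ and $E_i(T)=\int_0^T|z_i|^2dt$. An adversary with budget $\delta>0$ and horizon $T$ faces the \emph{antagonistic control problem}
\begin{equation}\label{eq:primal}
J_T=\sup\{E_1(T)\mid u\in\Lte,\ E_2(T)\le\delta\},\qquad 0<T\le\infty .
\end{equation}
In security applications, $E_1$ measures damage and $E_2$ is the quantity watched by a detector. The main theorem of Anand and Teixeira \cite[Theorem~5]{AT} identifies the worst-case cost with the value of the SDP
\begin{equation}\label{eq:sdp}
\min\{\gamma\delta\mid \gamma\ge0,\ P=P^\top\succeq0,\ L(\gamma,P)\preceq0\},
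\end{equation}
where
\[
L(\gamma,P)=\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}
+\begin{bmatrix}C_1^\top\\D_1^\top\end{bmatrix}Q_1\begin{bmatrix}C_1&D_1\end{bmatrix}
-\gamma\begin{bmatrix}C_2^\top\\D_2^\top\end{bmatrix}R_2\begin{bmatrix}C_2&D_2\end{bmatrix}.
\]
It also gives a condition on zeros under which the cost is infinite.

A worst-case cost over an unlimited horizon can mean either of
\[
J=\sup_{T<\infty}J_T\qquad\text{and}\qquad J_\infty .
\]
Since inputs can be delayed, $J=\lim_{T\to\infty}J_T$. An input that is feasible on the half-line is feasible on every finite horizon, so $J_\infty\le J$. The statement in \cite{AT} is printed for $J_\infty$, but the dissipativity step in its proof requires an inequality on every finite horizon, which corresponds to $J$. The two can differ.

\begin{example}\label{ex:gap}
Take the stable, controllable system $\dot x=-x+u$ with $y_1=u$, $y_2=(x,\,u-x)^\top$, identity weights and $\delta=1$. Then $y_1=x+\dot x$ and $y_2=(x,\dot x)^\top$, so
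\[
E_1(T)=E_2(T)+x(T)^2 .
\]
If $E_2(\infty)<\infty$, then $x^2$ and its derivative are integrable, and hence $x(T)\to0$. Thus $E_1(\infty)=E_2(\infty)$ and $J_\infty=1$. On the other hand, testing $L(\gamma,P)\preceq0$ on $(x,u)=(1,2)$ gives $P+2\le\gamma$, and $(\gamma,P)=(2,0)$ is feasible because $(a+b)^2\le2(a^2+b^2)$. The value of \eqref{eq:sdp} is therefore $2$. So \cite[Theorem~5(a)]{AT} is false when read literally as a statement about $J_\infty$. \hfill$\triangleleft$
\end{example}

\noindent\textbf{Contributions:}
Theorem~\ref{thm:main} proves the SDP equality for $J$, and the assertion on zeros for both $J$ and $J_\infty$. It assumes only that $(A,B)$ is controllable. The proof rests on one observation: the bound $J\le\gamma\delta$ says that $\int(\gamma|z_2|^2-|z_1|^2)\,dt$ is a squared Hilbert seminorm on past trajectories. Take $n$ such trajectories ending at the coordinate vectors, and remove their components along the trajectories that end at the origin. The Gram matrix of what remains is a feasible $P$.

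Section~\ref{sec:lti} contains the whole proof. Section~\ref{sec:half} is needed only for the literal reading, which it settles by the same method. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\caption{Results for controllable $(A,B)$. The matrix $X$ is defined in \eqref{eq:X}.}\label{tab}
\smallskip
\begin{tabular}{|c|l|c|l|}
\hline
Cost & Further hypothesis & Result & Conclusion\\ \hline\hline
$J$ & none & Theorem~\ref{thm:main}(a) & \eqref{eq:sdp} is exact\\ \hline
$J$, $J_\infty$ & unshared zero with $\Re\beta\ge0$ & Theorem~\ref{thm:main}(b) & the cost is infinite\\ \hline
$J_\infty$ & none & Theorem~\ref{thm:half} & exact SDP with $P+\gamma X\succeq0$\\ \hline
$J_\infty$ & $X=0$, e.g.\ scalar $y_2$ & Theorem~\ref{thm:when} & \eqref{eq:sdp} is exact\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Related works:}
Problem \eqref{eq:primal} and its connection with unstable zeros go back to the output-to-output gain of \cite{TSJ}. The proof in \cite{AT} invokes three outside results: the S-procedure \cite[Theorem~4.2.1]{PUS}, a dissipativity theorem \cite[Theorem~8.4.5]{TW}, and a frequency-domain inequality \cite{W74}. Here they are replaced by a rescaling, a projection and an explicit exponential input. A rescaling argument for this problem already appears in \cite[proof of Theorem~1]{DZNT}, and the exponential input is the familiar zero-dynamics attack.

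The difficulty lies in the dissipativity theorem, which is classical \cite{W71,W72,TW} and is reproved in Step~2 below. The storage function used there is Willems' required supply, and the concatenation argument is also his \cite{W72}. What has to be shown is that such an optimal cost is a finite, nonnegative \emph{quadratic form}, even when the problem is singular. Molinari \cite{Mol} shows that optimal costs are quadratic by way of the parallelogram identity. Closest to our method is Megretski \cite{Meg}, who obtains a quadratic value function from a Hilbert space built on the cost. His problem runs forward in time, and the finiteness of its infimum is a separate step, carried out in the frequency domain. On past trajectories the hypothesis is itself the positivity of the form, so finiteness, sign and quadratic dependence all come from a single Gram matrix.

Operator formulas for a required supply in the bounded real case $y_2=u$ are given in \cite{BHK}. The recent conic approach \cite{VMR} to the non-strict Kalman--Yakubovich--Popov lemma passes through matrix-valued trajectories and their decomposition, which we do not need. Lemma~\ref{lem:gram} is the standard variational description of a Schur complement, or shorted operator \cite{AnT}. We claim none of these ingredients as new. Our contribution is the reduction of the theorem to that lemma, together with the correction for $J_\infty$.

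The difference between $J$ and $J_\infty$ is akin to that between hard and soft integral quadratic constraints, where terminal costs play a similar role \cite{Meg,SV}. The link between invertibility and singular optimal control behind Theorem~\ref{thm:when}(b) is classical \cite{HS}; we include a direct proof.

\medskip
\noindent\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the coordinate vectors, and $\Lte$ for the signals that are square integrable on every interval $[0,T]$. The value of $z_i$ at state $\xi$ and input value $v$ is $z_i(\xi,v)$. A \emph{trajectory} is a solution $(x,u)$ of $\dot x=Ax+Bu$ with locally square integrable $u$. It starts from $x(0)=0$ unless stated otherwise. An infeasible SDP has value $+\infty$.

\section{Linear time-invariant systems}\label{sec:lti}
The following hypothesis is in force from now on. The matrix $A$ need not be stable, and no rank condition is placed on $D_1$, $D_2$ or the weights.

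\begin{assumption}\label{ass}
System \eqref{eq:sys} is controllable. \hfill$\triangleleft$
\end{assumption}

\begin{definition}[Unshared zero]\label{def:zero}
A number $\beta\in\mathbb C$ is an unshared zero if some $(\xi,g)\in\mathbb C^n\times\mathbb C^m$ satisfies $A\xi+Bg=\beta\xi$, $z_2(\xi,g)=0$ and $z_1(\xi,g)\ne0$. \hfill$\triangleleft$
\end{definition}

Every invariant zero of $u\mapsto y_2$ that is not an invariant zero of $u\mapsto z_1$ is unshared. If $Q_1\succ0$, then $y_1$ and $z_1$ have the same zeros. For singular $Q_1$ the weight has to be included, as $Q_1=0$ shows. It is also included in \cite[Theorem~10(b)]{AT}, to which the proof of \cite[Theorem~5(b)]{AT} refers.

Our only tool is orthogonal projection, in the following form.

\begin{lemma}\label{lem:gram}
Let $q$ be a nonnegative quadratic form on a real vector space $W$, and let $\pi:W\to\R^n$ be linear and onto. Then there is $P=P^\top\succeq0$ such that $\inf\{q(w)\mid\pi w=\xi\}=\xi^\top P\xi$ for all $\xi\in\R^n$.
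\end{lemma}
\begin{proof}
Choose $w_k\in W$ with $\pi w_k=e_k$, so that $\pi^{-1}(\xi)=\sum_k\xi_kw_k+\ker\pi$. Factor out the null vectors of $q$ and complete. This gives a linear map $w\mapsto[w]$ into a Hilbert space, with $\|[w]\|^2=q(w)$. Let $N$ be the closure of $[\ker\pi]$, and let $p_k$ be the projection of $[w_k]$ onto $N^\perp$. Then
\[
\inf_{\pi w=\xi}q(w)=\operatorname{dist}\Big(\sum_k\xi_k[w_k],\,N\Big)^2=\Big\|\sum_k\xi_kp_k\Big\|^2 .
\]
Take $P_{kl}=\langle p_k,p_l\rangle$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] The cost $J=\sup_{T<\infty}J_T$ equals the value of the SDP \eqref{eq:sdp}. The minimum in \eqref{eq:sdp} is attained whenever $J<\infty$.
\item[(b)] If there is an unshared zero $\beta$ with $\Re\beta\ge0$, then $J=J_\infty=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\gamma\ge0$ and let $s(\xi,v)=\gamma|z_2(\xi,v)|^2-|z_1(\xi,v)|^2$. The inequality $L(\gamma,P)\preceq0$ says that
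\begin{equation}\label{eq:point}
2\xi^\top P(A\xi+Bv)\le s(\xi,v)\qquad\text{for all }\xi\in\R^n,\ v\in\R^m .
\end{equation}

\emph{Step 1. The bound $J\le\gamma\delta$ holds if and only if}
\begin{equation}\label{eq:int}
\int_0^Ts(x,u)\,dt\ge0\qquad\text{for all }u\in\Lte,\ T<\infty .
\end{equation}
Condition \eqref{eq:int} reads $E_1(T)\le\gamma E_2(T)$, so it implies $J\le\gamma\delta$. Conversely, let $J\le\gamma\delta$ and take any $u$, $T$ and $c>E_2(T)$. The input $\sqrt{\delta/c}\,u$ is feasible in \eqref{eq:primal}, so $E_1(T)\le\gamma c$. Let $c\downarrow E_2(T)$.

\emph{Step 2. For any quadratic form $s$ on $\R^n\times\R^m$, condition \eqref{eq:int} holds if and only if some $P=P^\top\succeq0$ satisfies \eqref{eq:point}.}
Given such a $P$, integration of \eqref{eq:point} yields $\int_0^Ts\,dt\ge x(T)^\top Px(T)\ge0$.

Conversely, assume \eqref{eq:int}. Let $W$ be the vector space of trajectories $w=(x,u)$ on $(-\infty,0]$ that vanish for all sufficiently negative times, and put
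\[
q(w)=\int_{-\infty}^0s(x,u)\,dt,\qquad \pi w=x(0).
\]
Then $q\ge0$ by \eqref{eq:int} and time invariance, and $\pi$ is onto by controllability. Let $P\succeq0$ be given by Lemma~\ref{lem:gram}. Fix $\xi$, $v$ and $h>0$, and let $\phi$ solve $\dot\phi=A\phi+Bv$ with $\phi(0)=\xi$. Any $w\in W$ with $\pi w=\xi$ can be continued by $(\phi,v)$ on $[0,h]$ and shifted back by $h$. The result is an element of $W$ ending at $\phi(h)$, so
\[
\phi(h)^\top P\phi(h)\le q(w)+\int_0^hs(\phi(t),v)\,dt .
\]
Taking the infimum over $w$ replaces $q(w)$ by $\xi^\top P\xi$. Subtract this term, divide by $h$ and let $h\downarrow0$ to obtain \eqref{eq:point}.

By the two steps, $\gamma\ge0$ belongs to a feasible pair of \eqref{eq:sdp} exactly when $\gamma\delta\ge J$. This proves (a).

For (b), take $(\xi,g)$ from Definition~\ref{def:zero}. The real and imaginary parts of $e^{\beta t}(\xi,g)$ are trajectories on $[1,\infty)$ with $z_2=0$. Their $z_1$-energies add up to $|z_1(\xi,g)|^2\int_1^\infty e^{2t\Re\beta}dt=\infty$, so one of them is infinite. Steer from the origin to the initial state of that trajectory during $[0,1]$, and then follow it. This gives $E_2(\infty)<\infty$ and $E_1(\infty)=\infty$. A small positive multiple of the input meets the budget, so $J\ge J_\infty=\infty$.
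\end{proof}

Lemma~\ref{lem:gram} does not require $q$ to be definite, $\pi$ to be continuous, or the infimum to be attained. This is why singular problems and the boundary value $\gamma=J/\delta$ need no separate treatment.

\section{Constraints on the whole half-line}\label{sec:half}
In the problem defining $J_\infty$, an adversary who has reached the state $\xi$ must still pay for the future of $z_2$. The infimum of that payment is
\begin{equation}\label{eq:X}
\xi^\top X\xi=\inf\{E_2(\infty)\mid x(0)=\xi,\ u\in\Lte\}.
\end{equation}
To see that such a matrix $X=X^\top\succeq0$ exists, apply Lemma~\ref{lem:gram} to the trajectories on $[0,\infty)$ with arbitrary initial state and $E_2(\infty)<\infty$, taking $q=E_2(\infty)$ and $\pi w=x(0)$. Here $\pi$ is onto because every state can be steered to the origin and kept there. The matrix $X$ does not depend on $\gamma$ or on the objective.

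\begin{theorem}\label{thm:half}
Under Assumption~\ref{ass}, the cost $J_\infty$ equals the value of the SDP
\begin{equation}\label{eq:sdpX}
\min\{\gamma\delta\mid\gamma\ge0,\ P=P^\top,\ P+\gamma X\succeq0,\ L(\gamma,P)\preceq0\}.
\end{equation}
The minimum is attained whenever $J_\infty<\infty$.
\end{theorem}
\begin{proof}
Fix $\gamma\ge0$. We first show that $J_\infty\le\gamma\delta$ if and only if
\begin{equation}\label{eq:term}
E_1(T)\le\gamma\big(E_2(T)+x(T)^\top Xx(T)\big)\qquad\text{for all }u\in\Lte,\ T<\infty .
\end{equation}
By \eqref{eq:X}, the bracket is at most $E_2(\infty)$, so \eqref{eq:term} implies $J_\infty\le\gamma\delta$. Conversely, let $J_\infty\le\gamma\delta$. Take any $u$, $T$ and any $c$ larger than the bracket. By \eqref{eq:X}, we can change $u$ after time $T$ so that $E_2(\infty)\le c$. Rescaling by $\sqrt{\delta/c}$ gives $E_1(T)\le E_1(\infty)\le\gamma c$. Letting $c$ decrease to the bracket proves \eqref{eq:term}.

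Since $x(0)=0$, condition \eqref{eq:term} is \eqref{eq:int} for the quadratic form
\[
\tilde s(\xi,v)=\gamma|z_2(\xi,v)|^2-|z_1(\xi,v)|^2+2\gamma\,\xi^\top X(A\xi+Bv).
\]
By Step~2 of the proof of Theorem~\ref{thm:main}, it holds if and only if some $\tilde P\succeq0$ satisfies \eqref{eq:point} for $\tilde s$, that is, $L(\gamma,\tilde P-\gamma X)\preceq0$. Put $P=\tilde P-\gamma X$.
\end{proof}

We can now say for which constrained outputs the literal statement of \cite[Theorem~5(a)]{AT} is correct.

\begin{theorem}\label{thm:when}
Let Assumption~\ref{ass} hold, and fix $A,B,C_2,D_2,R_2$.
\begin{enumerate}
\item[(a)] The value of \eqref{eq:sdp} equals $J_\infty$ for every objective $(C_1,D_1,Q_1)$, of any output dimension, if and only if $X=0$.
\item[(b)] We have $X=0$ if the rational matrix $G_2(\lambda)=C_2(\lambda I-A)^{-1}B+D_2$ has a rational right inverse. We also have $X=0$ if $y_2$ is scalar.
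\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $X=0$, then \eqref{eq:sdp} and \eqref{eq:sdpX} coincide. Suppose that $X\ne0$. With $\phi$ as in Step~2, definition \eqref{eq:X} gives
\[
\xi^\top X\xi\le\int_0^h|z_2(\phi(t),v)|^2dt+\phi(h)^\top X\phi(h).
\]
Differentiation at $h=0$ shows that the quadratic form $|z_2(\xi,v)|^2+2\xi^\top X(A\xi+Bv)$ is nonnegative. Write it as $|C_1\xi+D_1v|^2$ and take $Q_1=I$. For this objective,
\[
E_1(T)=E_2(T)+x(T)^\top Xx(T).
\]
Thus \eqref{eq:term} holds with $\gamma=1$, and $J_\infty\le\delta$. Steering to a state with $\xi^\top X\xi>0$ violates \eqref{eq:int} for $\gamma=1$. Hence $J>\delta$, and $J$ is the value of \eqref{eq:sdp}.

(b) Let $G_2H=I$ with $H$ real rational, and choose $k\ge0$ so that $\lambda^{-k}H(\lambda)$ is proper. Fix $\xi$ and $\varepsilon>0$, and put $f(t)=C_2e^{At}\xi$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $t=0$ and equal to $1$ for $t\ge\varepsilon$. Let $u$ be the zero-state response of $\lambda^{-k}H(\lambda)$ to $-(\chi f)^{(k)}$. It is smooth, so it lies in $\Lte$. The zero-state response of $G_2$ to $u$ is the $k$-fold integral of $-(\chi f)^{(k)}$, which is $-\chi f$. From $x(0)=\xi$, this input therefore produces $y_2=(1-\chi)f$. Hence $\xi^\top X\xi\le\int_0^\varepsilon f^\top R_2f\,dt$, and letting $\varepsilon\downarrow0$ gives $X=0$.

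If $y_2$ is scalar, then $G_2$ either has a right inverse or is zero. In the second case $D_2=0$ and, by controllability, $C_2=0$, so again $X=0$.
\end{proof}

\begin{example}
Return to Example~\ref{ex:gap}. A trajectory from $x(0)=\xi$ with $E_2(\infty)<\infty$ satisfies $E_2(\infty)=\xi^2+\int_0^\infty u^2dt$. The choice $u=0$ is optimal, so $X=1$. In \eqref{eq:sdpX}, the inequalities $P+2\le\gamma$ and $P+\gamma\ge0$ force $\gamma\ge1$, and $L(1,-1)=0$. The corrected SDP thus has value $1=J_\infty$, while \eqref{eq:sdp} has value $2=J$. \hfill$\triangleleft$
\end{example}

\section{Conclusion}
For a controllable LTI system with one quadratic constraint, a rescaling and an orthogonal projection show that the SDP of \cite{AT} equals the worst-case cost over all finite horizons. An exponential input shows that an unshared zero in the closed right half-plane makes the cost infinite. When the constraint covers the whole half-line, the original SDP is in general only an upper bound, and replacing $P\succeq0$ by $P+\gamma X\succeq0$ makes it exact. The results of \cite{AT} on several constraints, positive systems and polynomial systems are not treated here.

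\end{document}
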